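# Cyclic Steepest Descent Beyond Quadratics: An Open Set of Counterexamples and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic steepest descent performs one exact line search per cycle and applies the resulting stepsize $m$ times. On a strictly convex quadratic with fewer than $2m$ distinct eigenvalues, it converges $R$-superlinearly from almost every initial point. We show that this fails for nonquadratic objectives. For every $m\ge5$ we construct a polynomial in three variables, with a unique and nondegenerate minimizer, on which the method converges only $R$-linearly from a nonempty open set. We then show that an arbitrarily small randomization of the line search removes all exceptional initial points. Let $f$ be any $C^2$ function whose Hessian at a nondegenerate minimizer has $q\le2m$ distinct eigenvalues. The randomized method converges $R$-superlinearly, almost surely, from every nearby point. If $q<2m$ and the Hessian is Hölder continuous, it reaches accuracy $\epsilon$ in $O((\log\log(1/\epsilon))^{q+1})$ cycles. The threshold is exact: on every quadratic with more than $2m$ active eigenvalues, the randomized method almost surely satisfies two-sided geometric bounds.

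## 1 Introduction

Cyclic steepest descent (CSD) keeps the stepsize of an exact line search fixed for $m$ gradient updates. It belongs to the gradient methods with retards of Friedlander, Martínez, Molina, and Raydan [6]. From a simplified model, Dai and Fletcher [3] predicted a transition from superlinear to linear convergence when the number $q$ of distinct Hessian eigenvalues reaches $2m$. The superlinear side appears as a conjecture in Dai's ICM 2022 survey [2]. Li and Wang [11] disproved its universal form by exhibiting exact linear orbits, while Gu [7] proved it for almost every initial point when $q<2m$. These results concern quadratics. They leave open whether the exceptional orbits remain negligible for general objectives, and whether the predicted transition occurs in an actual algorithm.

Theorem 3.1 shows that the exceptional orbits are not negligible. For a sum of three squares of Rosenbrock type, an open set of trajectories returns infinitely often to the balanced zigzag of [11]. Each visit lasts much longer than the whole preceding trajectory. Thus the almost-everywhere theorem does not extend even to polynomials in three variables, however long the cycles are.

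Theorem 3.5 gives a positive result for all smooth objectives. We apply the line search to $f+\frac\theta2\|\nabla f\|^2$, with $\theta$ drawn in each cycle from an arbitrarily short interval $[0,\sigma]$. Superlinear convergence then holds almost surely from *every* nearby point when $q\le2m$. On quadratics it fails almost surely when more than $2m$ eigenvalues are active. This establishes both sides of the Dai–Fletcher transition for an arbitrarily small perturbation of CSD. For unperturbed CSD above the threshold we prove less: Proposition 3.6 excludes doubly exponential convergence almost everywhere, but does not give a linear lower bound.

Several ingredients are known. The normalized spectral weights go back to Akaike [1]. The two-eigenvalue recurrence behind Lemma 3.2 is due to Shen, Li, and Dai [17] and to Li and Wang [12]. The volume identity (3.14) is Gu's [7, Lemma 5.1]. Weighted Rayleigh-quotient stepsizes were studied in [9,14], and random stepsize parameters in [5,16]. The new ingredients are a nonlinear mechanism that repeatedly restores the zigzag, and a stationary-measure argument that is uniform in the initial direction. This uniformity is what allows us to leave the quadratic setting.

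For nonquadratic functions, the closest work is that of Dai, Hager, Schittkowski, and Zhang [4]. They prove local linear convergence of the cyclic Barzilai–Borwein method and report numerical evidence of local superlinear convergence for long cycles. Gu's superlinear theorems for cyclic Ritz steps [8] again concern quadratics. Li, Jiang, and Hong [10] obtain open sets of linear convergence for the Barzilai–Borwein method on quadratics, in dimensions where the simplified model predicts linear convergence. Our open set lies on the side where it predicts superlinear convergence.

Section 2 defines the two methods and compares them with their quadratic models. Section 3 contains the counterexample and the threshold theorem. Section 4 lists what remains open.

## 2 Cyclic Steepest Descent

Let $f$ be $C^2$ near $x_*$, with $\nabla f(x_*)=0$ and $A=\nabla^2f(x_*)\succ0$. Let $\lambda_1<\dots<\lambda_q$ be the distinct eigenvalues of $A$, with spectral projections $\Pi_1,\dots,\Pi_q$. We use the Euclidean norm. The point at the start of cycle $k$ is $x_k$, and $g_k=\nabla f(x_k)$.

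Fix $m\ge1$ and $\sigma>0$. Given $\theta_k\in[0,\sigma]$, let $\alpha_k$ be the first positive stationary point of
$$
\alpha\mapsto f(x_k-\alpha g_k)+\tfrac{\theta_k}{2}\|\nabla f(x_k-\alpha g_k)\|^2 . \tag{2.1}
$$
Cycle $k$ consists of $m$ updates $x\mapsto x-\alpha_k\nabla f(x)$. **CSD** is the case $\theta_k\equiv0$. In **randomized CSD**, the $\theta_k$ are independent and uniform on $[0,\sigma]$. If the gradient vanishes, the sequence is continued constantly.

On a quadratic, the stepsize and the cycle map are
$$
\alpha_\theta(g)=\frac{g^{\mathsf T}(I+\theta A)g}{g^{\mathsf T}A(I+\theta A)g},\qquad
M_\theta(g)=(I-\alpha_\theta(g)A)^mg . \tag{2.2}
$$
With $M_\theta(0)=0$, this map is jointly continuous and homogeneous of degree one in $g$. For general $f$, the derivative of (2.1) is $-g_k^{\mathsf T}(I+\theta_kA)(I-\alpha A)g_k+o(\|g_k\|^2)$ for bounded $\alpha$. Hence, uniformly in $\theta_k$ as $x_k\to x_*$,
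$$
\alpha_k=\alpha_{\theta_k}(g_k)+o(1),\qquad g_{k+1}=M_{\theta_k}(g_k)+o(\|g_k\|). \tag{2.3}
$$
If $\nabla^2f$ is $\delta$-Hölder, the last error is $O(\|g_k\|^{1+\delta})$. By uniform continuity, any fixed number of cycles starting at $x_k$ differs from the corresponding cycles of the model (2.2) by $o(\|g_k\|)$.

Near $x_*$ we have $\|x-x_*\|\asymp\|\nabla f(x)\|$, and an update increases this norm by at most a constant factor. The root factor per update [13, Chapter 9] is therefore $\limsup_k\|g_k\|^{1/(mk)}$. Convergence is *$R$-superlinear* if this number is $0$, and *$R$-linear* if it lies in $(0,1)$.

The following lemma uses the standard arguments of [4,6,15].

**Lemma 2.1 (Local contraction).** *There are $C>0$, $\rho<1$, and a neighborhood of $x_*$ such that $\|g_k\|\le C\rho^k\|g_0\|$ for every $x_0$ in that neighborhood and every sequence $\theta_k\in[0,\sigma]$. For a quadratic, the neighborhood is the whole space.*

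*Proof of Lemma 2.1.* In the model, we show by induction on $j$ that $\Pi_jg_k\to0$. Let $s_k=\sum_{i<j}\|\Pi_ig_k\|$, which tends to zero by the induction hypothesis. If $\|\Pi_jg_k\|\ge Cs_k$ with $C$ large, then $1/\alpha_k\in[2\lambda_j/3,\lambda_q]$. The $j$th component then contracts by a factor at most $\max\{1/2,1-\lambda_1/\lambda_q\}$. Otherwise $\|\Pi_jg_{k+1}\|=O(s_k)$. Thus $\Pi_jg_k\to0$.

The product of the unit sphere and $[0,\sigma]^{\mathbb N}$ is compact. Hence there is $N$ such that every model trajectory has $\|g_k\|\le\|g_0\|/2$ for some $k\le N$. By (2.3), the same holds for $f$ near $x_*$ with $2/3$ in place of $1/2$. Growth in between is bounded, so iteration gives the claim. ∎

## 3 Convergence Beyond Quadratics

### 3.1 A Recurrent Zigzag Obstruction

In this subsection the eigenvalues are $\lambda_1=1-t$, $\lambda_2=1+t$, and $1$.

**Theorem 3.1 (An open set of counterexamples).** *For every $m\ge5$ there are arbitrarily small $t>0$, and corresponding $c>0$, such that*
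$$
f(v_1,v_2,z)=\frac{(\lambda_1v_1+z^3)^2}{2\lambda_1}+\frac{(\lambda_2v_2+cz^3)^2}{2\lambda_2}+\frac{z^2}{2} \tag{3.1}
$$
*has the following property. Every neighborhood of the origin contains a nonempty open set of initial points from which CSD converges to the origin with*
$$
\limsup_{k\to\infty}\|g_k\|^{1/(mk)}\ge t\,(2m-1)^{-4/m}>0 .
$$

The origin is the only critical point of $f$, and the Hessian there is $\operatorname{diag}(1-t,1+t,1)$. The number $t$ is the worst-case factor of ordinary steepest descent for this Hessian.

The mechanism is as follows. When the first two gradient components are nearly annihilated, the cubic terms regenerate them in a ratio that depends, to leading order, only on which was annihilated first. We tune $c$ so that one order produces a balanced pair, and $t$ so that the two orders alternate forever.

Put $P=2m-1\ge9$, $(\tau_1,\tau_2)=(t,-t)$, and $(c_1,c_2)=(1,c)$. The gradient components are
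$$
\xi_i=\lambda_iv_i+c_iz^3\quad(i=1,2),\qquad \xi_3=z+3z^2H,\qquad H=\sum_{i=1}^2c_i\xi_i/\lambda_i .
$$
We use $(\xi_1,\xi_2,z)$ as coordinates. One update reads
$$
\xi_i^+=(1-\alpha\lambda_i)\xi_i+c_i\big((z^+)^3-z^3\big),\qquad z^+=(1-\alpha-3\alpha zH)z . \tag{3.2}
$$
At a cycle boundary write
$$
r=\max\{|\xi_1|,|\xi_2|\},\qquad a=-\log r,\qquad d=\log|\xi_1/\xi_2|,\qquad Z=-\log|z| .
$$
Implicit constants may depend on $m$ and $t$, and all states lie near the origin.

By (3.2), $\xi_3^+=(1-\alpha)\xi_3+O(z^2(r+|z|^3))$. The line-search condition $\xi^{\mathsf T}\xi^+=0$ therefore gives
$$
\frac1\alpha=\frac{\xi^{\mathsf T}A\xi+O\big(|z|^3(r+|z|^3)\big)}{\|\xi\|^2}. \tag{3.3}
$$
In particular,
$$
1/\alpha=1-t\tanh d+O(z^2/r^2)\qquad\text{if }|z|\le r. \tag{3.4}
$$

**Lemma 3.2 (Nearly planar cycles).** *Let $\omega=\exp(a+(P+1)|d|-Z)$. If $\omega/\min\{1,|d|\}$ is sufficiently small, then after one cycle*
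$$
d'=-Pd+O(\omega),\qquad a'=a+|d|+O(1),\qquad Z'=Z+m\log^+\frac1{|d|}+O(1). \tag{3.5}
$$
*If also $|d|\le1$, then $a'=a+m\log(1/t)+O(|d|)$.*

*Proof of Lemma 3.2.* Let $\mu=1-t\tanh d$. For $\alpha=1/\mu$, the linear multipliers of $\xi_1,\xi_2,z$ are
$$
\frac{t(1-\tanh d)}{\mu},\qquad-\frac{t(1+\tanh d)}{\mu},\qquad-\frac{t\tanh d}{\mu}.
$$
The moduli of the first two have ratio $e^{-2d}$, and the larger is $\asymp1$. The error in (3.4) changes these two multipliers by a relative amount $O(e^{2|d|}z^2/r^2)=O(\omega)$.

Without the cubic terms in (3.2), both final components are at least a constant times $e^{-a-(P+1)|d|}=|z|/\omega$. Those terms contribute $O(|z|^3)$, which is again a relative error $O(\omega)$. The multiplier of $z$ has absolute error $O(\omega)$, so its modulus is $\asymp\min\{1,|d|\}$. Taking $m$th powers proves all assertions. ∎

For small $\tau\ne0$, let $V(\tau)=1-(1+\tau)^3/\tau^3$. Let $U(\tau)$ be the image of $V(-\tau)$ under $m$ iterations of
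$$
u\mapsto V(\tau)+2(1+\tau)^2\tau^{-2}u . \tag{3.6}
$$
As $\tau\to0$,
$$
V\sim-\tau^{-3},\qquad U\sim2^m\tau^{-2m-3},\qquad F(\tau):=\left|\frac{\tau U(\tau)-1}{\tau V(\tau)+1}\right|\sim2^m\tau^{-2m}. \tag{3.7}
$$
From now on set
$$
c=F(t),\qquad D=\log\big(F(t)F(-t)\big).
$$

**Lemma 3.3 (Regeneration).** *Let $t>0$ be sufficiently small. Consider cycle-boundary states with $Z\to\infty$ for which $G=|d|$ satisfies*
$$
\frac38\le\frac GZ\le\frac25,\qquad a=\nu Z+\frac G{P-1}+o(Z),\qquad0\le\nu\le\frac17 .
$$
*Three cycles later, $a'=3Z+O(1)$, $Z'=(2P+3)Z+O(1)$, and*
$$
d'=\begin{cases}(C_*+o(1))e^{-2G},&d>0,\\ -D+O(e^{-2G}),&d<0.\end{cases}
$$
*Here $C_*\ne0$ depends only on $m$ and, continuously, on $t$.*

*Proof of Lemma 3.3.* Let $i\in\{1,2\}$ index the larger component and $j$ the smaller. Put $\tau=\tau_i$ and $b=a+G=-\log|\xi_j|$. Since $P\ge9$, up to terms $o(Z)$ we have
$$
\begin{aligned}
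b+PG-3Z-2G&\ge\big(\tfrac{65}8\cdot\tfrac38-3\big)Z=\tfrac3{64}Z,\\
Z-b-G&\ge\big(\tfrac67-\tfrac{17}8\cdot\tfrac25\big)Z=\tfrac1{140}Z,\\
P(Z-b)-2Z-2G&\ge7G-2Z\ge\tfrac58Z .
\end{aligned}
$$
Also $Z-2G\ge Z/5$. Consequently
$$
e^{-(b+PG-3Z)},\quad e^{-2(Z-b)},\quad e^{-(P(Z-b)-2Z)},\quad e^{-Z}\quad\text{are all }o(e^{-2G}). \tag{3.8}
$$
In the variables $u_l=\xi_l/(c_lz^3)$, the update (3.2) becomes
$$
u_l^+=1+\frac{(1-\alpha\lambda_l)u_l-1}{(z^+/z)^3},\qquad z^+/z=1-\alpha+O(|z|). \tag{3.9}
$$

*First cycle.* By (3.4), $1/\alpha=\lambda_i+(\lambda_j-\lambda_i+o(1))e^{-2G}$. Both $|\xi_j|$ and $|z|$ change by factors $\asymp1$. The initial value of $u_i$ contributes $O(e^{3Z-a-2mG})$ to its final value, and this is the first quantity in (3.8). Thus the final value is $\varphi(\alpha)+o(e^{-2G})$, where
$$
\varphi(\alpha)=(1-\gamma^{-3})\sum_{s=0}^{m-1}\Big(\frac{1-\alpha\lambda_i}{\gamma^3}\Big)^s,\qquad\gamma=1-\alpha .
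$$
At $\alpha=1/\lambda_i$ we have $\gamma=-\tau/\lambda_i$, $\varphi=V(-\tau)$, and $\varphi'=\lambda_i\gamma^{-6}-\lambda_i\gamma^{-3}-3\gamma^{-4}$. This derivative is nonzero for small $t$.

*Second cycle.* Now $\xi_i=O(|z|^3)$, so $1/\alpha=\lambda_j+O(e^{-2(Z-b)})$. The initial value of $u_j$ contributes $O(e^{3Z-b-2m(Z-b)})$, which is the third quantity in (3.8). Up to errors $o(e^{-2G})$, the recurrence (3.9) for $u_i$ is (3.6). At the end of this cycle, therefore,
$$
u_i=U(\tau)+(C_i+o(1))e^{-2G},\qquad u_j=V(\tau)+o(e^{-2G}), \tag{3.10}
$$
where $C_i\neq0$ is continuous in $t$.

*Third cycle.* Let $z$ denote the current value, which is still $\asymp e^{-Z}$ in modulus. By (3.3), $\alpha=1+O(z^4)$, and so $z^+=O(|z|^5)$. The cycle ends with
$$
\xi_l=\tau_l^{m-1}c_l\big(\tau_lu_l-1+O(z^4)\big)z^3\qquad(l=1,2).
$$
The limiting value of $|\xi_i/\xi_j|$ is thus $c_iF(\tau_i)/c_j$. This equals $1$ for $i=1$ and $e^D$ for $i=2$. Together with (3.10), this proves the formulas for $a'$ and $d'$.

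It remains to show that each update of the third cycle multiplies the last coordinate by a factor of exact order $z^4$. Let $h_l$ be the limit of $c_lu_l$ in (3.10), and put $h_l^+=\tau_lh_l-c_l$. The line-search condition and (3.2) give
$$
z^+=-(B_1+o(1))z^5,\qquad1-\alpha=(B_2+o(1))z^4,
$$
where
$$
B_1=\sum_lh_lh_l^+,\qquad B_2=3\sum_lc_lh_l/\lambda_l-B_1 .
$$
The remaining $m-1$ updates have multiplier $1-\alpha+O(z^8)$. It suffices to check that $B_1B_2\ne0$ for small $t$, which we do using (3.7).

If $i=2$, then $h_2=cU(-t)$ and $h_1=V(-t)$. Hence $B_1\sim-th_2^2$ and $B_2\sim th_2^2$ as $t\to0$.

If $i=1$, then $|h_1^+|=|h_2^+|$ by the choice of $c$. Substituting $h_l=(h_l^++c_l)/\tau_l$ cancels the squares and leaves $B_1=\sum_l(c_lh_l-c_l^2/\tau_l)$. Since $|h_1|\sim|h_2|\sim ct^{-3}$, we obtain $B_1\sim ch_2$ and $B_2\sim2ch_2$.

In both cases $Z'=(4m+1)Z+O(1)=(2P+3)Z+O(1)$. ∎

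*Proof of Theorem 3.1.* **Step 1: choice of $t$.** Let $E=2mD^2/\log P$, and choose $\iota\in\{0,1\}$ with $(-1)^\iota C_*<0$. We find a small $t$, an odd integer $N>0$, and $\zeta\in(3/8,2/5)$ such that
$$
0.38<\frac{DP^N}{(2P+3)E}<0.39,\qquad
2DP^n\equiv\log\frac{P^\iota|C_*|}{\zeta E}\pmod{2\log P} \tag{3.11}
$$
for all large odd $n$.

The function $D(t)$ is analytic for small $t>0$ and tends to infinity as $t\to0$. The first condition therefore holds at arbitrarily small values $t_0$, with $N$ large. At such a $t_0$, divide the right side of the congruence by $2\log P$ and let $\zeta$ vary. The result covers an open arc of $\mathbb R/\mathbb Z$ of length
$$
\frac{\log(16/15)}{2\log P}>\frac1{P^2-1}\qquad(P\ge9).
$$
This arc contains a point $j/(P^2-1)$ with $j\in\mathbb Z$, and it still does for $t$ near $t_0$.

That point is fixed by multiplication by $P^2$ modulo $1$. It is thus enough that $DP^{n_0}/\log P\equiv j/(P^2-1)\pmod1$ for one odd $n_0$. Such values of $D$ are dense in $\mathbb R$. Since $D(t)$ is not locally constant, one of them is attained arbitrarily near $t_0$. Fix this $t$.

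**Step 2: the open sets.** For odd $n$, let $\Omega_n$ be the nonempty open set defined by
$$
0.38<DP^n/Z<0.39,\qquad\Big|a-\frac{3Z}{2P+3}\Big|<\sqrt Z,\qquad|d+D|<Z^{-2}.
$$
These sets shrink to the origin as $n\to\infty$. We show that, for large odd $n$, every trajectory starting in $\Omega_n$ reaches $\Omega_{2n+N}$. All estimates are uniform on $\Omega_n$, and $Z_0\asymp P^n$ denotes the initial value of $Z$.

**Step 3: producing a balanced pair.** By induction, Lemma 3.2 applies to the first $n$ cycles with $\omega\le e^{-Z_0/3}$. Indeed, (3.5) gives
$$
d_k=(-P)^k\big(-D+O(Z_0^{-2})\big),\qquad a_k=\frac{3Z_0}{2P+3}+\frac{|d_k|}{P-1}+o(Z_0),\qquad Z_k=Z_0+O(n),
$$
and hence $a_k+(P+1)|d_k|<0.6Z_0$ for $k<n$.

Since $n$ is odd, $d_n=DP^n+o(1)>0$. Lemma 3.3 applies with $\nu=3/(2P+3)\le1/7$. It produces a state with
$$
a=3Z_0+O(n),\qquad Z=(2P+3)Z_0+O(n),\qquad d=\eta:=(C_*+o(1))e^{-2DP^n}.
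$$
The leading term of $\eta$ is the same for all points of $\Omega_n$. This is why the construction controls an open set.

**Step 4: the zigzag.** Restart the cycle count, and put
$$
s=\big\lfloor\log(1/|\eta|)/\log P\big\rfloor=2DP^n/\log P+O(1).
$$
Initially $\omega=e^{-2PZ_0+O(n)}=o(|\eta|)$. While $|d|\le1$, one cycle changes $Z-a$ by at least $m\log(1/|d|)-O(1)$. As $|d|$ grows geometrically, $Z-a$ never falls more than $O(1)$ below its initial value. By induction, $\omega$ remains $o(|\eta|)$ and
$$
d_k=(-P)^k\eta\,(1+o(1)) \tag{3.12}
$$
for $k\le s$. Summing the estimates of Lemma 3.2 gives
$$
a_s=3Z_0+ms\log\frac1t+O(n),\qquad Z_s=\frac{m\log^2|\eta|}{2\log P}+O(Z_0)=(E+o(1))P^{2n}. \tag{3.13}
$$

**Step 5: the return.** By the congruence in (3.11), there is an integer $n'\equiv\iota\pmod2$ with
$$
(-P)^{n'}\eta=-(\zeta E+o(1))P^{2n}.
$$
It satisfies $0<n'-s=O(n)$. As in Step 3, Lemma 3.2 applies for $s\le k<n'$, now with $\omega\le e^{-Z_s/3}=o(|\eta|)$. So (3.12) persists, and
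$$
Z_{n'}=Z_s+O(n),\qquad d_{n'}=-(\zeta+o(1))Z_{n'},\qquad a_{n'}=\frac{|d_{n'}|}{P-1}+o(Z_{n'}).
$$
Lemma 3.3 applies with $\nu=0$ and $d<0$. The resulting state has
$$
Z=((2P+3)E+o(1))P^{2n},\qquad a=\frac{3Z}{2P+3}+O(1),\qquad d=-D+o(Z^{-2}).
$$
By the first condition in (3.11), it lies in $\Omega_{2n+N}$.

**Step 6: the rate.** Since $2n+N$ is odd, Steps 3–5 repeat forever, and the trajectory converges to the origin without terminating. The passage starting in $\Omega_n$ takes $s+O(n)$ cycles. All earlier passages together take $O(P^{n/2})=o(s)$ cycles. The state (3.13) is therefore reached after $(1+o(1))s$ cycles in total.

Finally, $3Z_0<3DP^n/0.38<4s\log P$ for large $n$. Along these states, (3.13) gives $\|g_k\|^{1/(mk)}\ge tP^{-4/m}-o(1)$. ∎

**Remark 3.4 (More variables).** The same example works in every higher dimension. Add $\lambda_1\|y\|^2/2$ to (3.1), and add the condition $\|y\|/|\xi_1|<1/Z$ to $\Omega_n$. In a nearly planar cycle, this ratio changes by a factor $1+O(\omega)$, and it adds an error of the order of its square to $d'$. Each application of Lemma 3.3 reduces the ratio to $o(e^{-2G})$, because $y$ has the multiplier of $\xi_1$ but no cubic term. The added errors are thus $O(Z_0^{-2})$ in Step 3 and $o(|\eta|)$ in Steps 4 and 5.

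### 3.2 The Threshold Under a Randomized Line Search

We return to the notation of Section 2.

**Theorem 3.5 (Sharp threshold from every initial point).** *Let $m\ge1$ and $\sigma>0$. Run randomized CSD from any $x_0$ in the neighborhood of Lemma 2.1.*

*(a) If $q\le2m$, then almost surely $\|g_k\|^{1/k}\to0$.*

*(b) If $q<2m$ and $\nabla^2f$ is Hölder continuous, then almost surely there is $c>0$ such that*
$$
\|g_k\|\le\exp\big(-\exp(ck^{1/(q+1)})\big)\qquad\text{for all large }k .
$$

*(c) Suppose that $f$ is quadratic and $\Pi_ig_0\ne0$ for more than $2m$ indices $i$. Then almost surely $\rho_-^k\le\|g_k\|\le\rho_+^k$ for all large $k$, where $0<\rho_-<\rho_+<1$ depend only on $A$, $m$, and $\sigma$.*

The proof uses the line search only through (2.3) and its Hölder version. One may therefore use the explicit stepsize (2.2) instead, with $Ag_k$ replaced by $(\nabla f(x_k+hg_k)-g_k)/h$ for a fixed $h>0$. This costs one extra gradient per cycle.

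*Proof of Theorem 3.5.* Put $p=2m$. Steps 1–3 concern the model (2.2).

**Step 1: one cycle.** Let $w_i=\|\Pi_ig\|^2/\|g\|^2$, $\chi(w)=1-\max_iw_i$, and
$$
\mu=\frac1{\alpha_\theta(g)}=\frac{\sum_iw_i(1+\theta\lambda_i)\lambda_i}{\sum_iw_i(1+\theta\lambda_i)} .
$$
A cycle replaces $w$ by the probability vector $T_\theta w$ proportional to $(w_i(\lambda_i-\mu)^p)_i$. This map is continuous on $\Delta^*$, the simplex without its vertices.

If $w_j$ is maximal, then $|\mu-\lambda_j|\le C\chi$. Any real number is closer than half the minimal spectral gap to at most one eigenvalue. These two facts give, uniformly in $w$ and $\theta$,
$$
\frac{\|M_\theta(g)\|^2}{\|g\|^2}\asymp\sum_iw_i(\lambda_i-\mu)^p\asymp\chi,\qquad
\frac{\partial\mu}{\partial\theta}=\frac{\sum_iw_i\lambda_i^2-(\sum_iw_i\lambda_i)^2}{(1+\theta\sum_iw_i\lambda_i)^2}\asymp\chi .
$$
Thus, given $w\in\Delta^*$, the random variable $\mu$ has a density bounded by $C/\chi(w)$. In particular, almost surely no positive weight is annihilated. Let $Q\phi(w)=\mathbb E\,\phi(T_\theta w)$ be the transition operator of the weights.

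**Step 2: if $q\le p$, there is no stationary probability measure on $\Delta^*$.** Suppose that $\pi$ is one. The relative interior of each face is invariant. We may therefore assume that $\pi$ lives on one such interior, with indices $1,\dots,d+1$ and $1\le d\le p-1$. In the coordinates $y_i=\log(w_i/w_{d+1})$ on $\mathbb R^d$,
$$
T_\theta y=y+\Gamma(\mu),\qquad\Gamma_i(\mu)=p\log\Big|\frac{\mu-\lambda_i}{\mu-\lambda_{d+1}}\Big| .
$$

We first show that $d$ cycles have a smoothing effect. Starting from $y$, the vector $(\mu_0,\dots,\mu_{d-1})$ has a density, namely the product of its conditional densities. Each factor is continuous in $y$ unless $\mu_k$ is an endpoint of its conditional range. By Scheffé's lemma, the joint density depends continuously on $y$ in $L^1$. Moreover,
$$
\Gamma_i'(\mu)=\frac{p(\lambda_i-\lambda_{d+1})}{(\mu-\lambda_i)(\mu-\lambda_{d+1})}.
$$
The Jacobian of $(\mu_k)_{k<d}\mapsto\sum_k\Gamma(\mu_k)$ is thus a nonzero multiple of the Cauchy determinant $\det[(\mu_k-\lambda_i)^{-1}]$, and it is nonzero almost everywhere. So the displacement after $d$ cycles also has a density, depending continuously on $y$ in $L^1$. It follows that $\pi$ has a density $h$. Since translation is continuous in $L^1$, it also follows that $Q^d\phi$ is continuous for every bounded Borel function $\phi$.

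Next we recall Gu's volume identity [7, Lemma 5.1]. For $\theta=0$ we have $\partial\mu/\partial y_i=w_i(\lambda_i-\mu)$, and hence
$$
\det DT_0=1+p\sum_{i=1}^{d+1}w_i(\lambda_i-\mu)\Big(\frac1{\mu-\lambda_i}-\frac1{\mu-\lambda_{d+1}}\Big)=1-p .
$$
The preimages of $w'$ correspond to the real roots of $\sum_iw_i'(\lambda_i-\mu)^{1-p}=0$. There is exactly one in each of the $d$ spectral gaps, and none elsewhere. The map $T_\theta$ is conjugate to $T_0$ by the reweighting $w_i\mapsto w_i(1+\theta\lambda_i)$, which is a translation in $y$. Therefore
$$
|T_\theta^{-1}B|=\frac d{p-1}\,|B|\qquad\text{for Borel sets }B\subset\mathbb R^d . \tag{3.14}
$$

Densities evolve under the operator $\mathcal Lu(y)=(p-1)^{-1}\mathbb E\sum_{T_\theta x=y}u(x)$. It is positive and preserves integrals, and it satisfies $\mathcal Lh=h$ and $\mathcal L1\le1$. Choose $s>0$ such that $B=\{h>s\}$ has positive measure, which is necessarily finite. Then $\mathcal L(h-s)^+\ge(h-s)^+$. Both sides have the same integral, so they are equal.

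Thus $(h-s)^+$ is invariant and is positive exactly on $B$. This forces $Q^d1_B=1$ almost everywhere on $B$. By (3.14), $\int Q^d1_B\le|B|$, so $Q^d1_B=1_B$ almost everywhere. But a continuous function on $\mathbb R^d$ that equals an indicator almost everywhere is constant. This contradicts $0<|B|<\infty$.

**Step 3: uniform acceleration.** Let $q\le p$. We claim that for every $K>0$ there are $N\ge1$ and $\eta>0$ such that the model satisfies
$$
\mathbb E\log(\eta+\|g_N\|)\le-KN\qquad\text{for every unit vector }g_0. \tag{3.15}
$$
At a vertex of the simplex, the model terminates in one cycle. For the other initial vectors we first show that
$$
\sup_{w^{(0)}\in\Delta^*}\ \frac1N\sum_{k<N}\mathbb E\log\chi(w^{(k)})\longrightarrow-\infty .
$$
Otherwise, choose initial weights for which these averages stay bounded below along a sequence $N\to\infty$. Let $\pi$ be a weak limit point of the averaged laws of $w^{(0)},\dots,w^{(N-1)}$. Upper semicontinuity gives $\int\log\chi\,d\pi>-\infty$, so $\pi$ gives no mass to the vertices. For continuous $\phi$, the function $Q\phi$ is bounded and continuous off the vertices. Passing to the limit gives $\int Q\phi\,d\pi=\int\phi\,d\pi$, which contradicts Step 2.

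By Step 1, there is consequently an $N$ with $\mathbb E\log\|g_N\|\le-KN-1$ for all unit $g_0$. The left side of (3.15) is continuous in $g_0$ and decreases to $\mathbb E\log\|g_N\|$ as $\eta\downarrow0$. Compactness of the sphere yields a common $\eta$.

**Step 4: proof of (a).** Return to $f$. Fix $K$, and take $N,\eta$ from (3.15) with $K+1$ in place of $K$. Let $\hat g_j$ be the result of $N$ model cycles started at $g_{jN}$, with parameters $\theta_{jN},\dots,\theta_{jN+N-1}$. Set
$$
X_j=\log\big(\eta+\|\hat g_j\|/\|g_{jN}\|\big),
$$
with $X_j=-(K+1)N$ after termination. The $X_j$ are uniformly bounded, and their conditional means given the past are at most $-(K+1)N$. By Lemma 2.1 and (2.3), $\|g_{(j+1)N}\|\le e^{X_j}\|g_{jN}\|$ for all large $j$.

For a sufficiently large $C$, Azuma's inequality gives
$$
\mathbb P\Big(\sum_{a\le j<b}X_j>-KN(b-a)+C\log b\Big)\le b^{-3}\qquad(0\le a<b).
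$$
Apply the Borel–Cantelli lemma, and use bounded growth within each block of $N$ cycles. Almost surely there are $k_0$ and $C_K$ such that
$$
\|g_b\|\le b^{C_K}e^{-K(b-a)}\|g_a\|\qquad(k_0\le a<b). \tag{3.16}
$$
Letting $K$ run through the positive integers proves (a).

**Step 5: proof of (b).** Fix a nonterminating trajectory that satisfies (3.16) for every $K$, and let $\delta$ be the Hölder exponent. Choose $C_0>0$ so that $\ell_k=\log(\|g_k\|/\|g_{k+1}\|)+C_0\ge0$. Let $j_k$ index a largest spectral component of $g_k$, and define
$$
L(a,b)=\sum_{a\le k<b}\ell_k,\qquad L_i(a,b)=\sum_{a\le k<b,\ j_k=i}\ell_k .
$$

By Step 1 and the Hölder form of (2.3), $\chi(w^{(k)})^{1/2}\le C(e^{-\ell_k}+\|g_k\|^\delta)$. The model multiplies the largest component by $O(\chi^m)$. Hence
$$
\|\Pi_ig_{k+1}\|\le Ce^{-p\ell_k1_{\{i=j_k\}}}\|\Pi_ig_k\|+C\|g_k\|^{1+\delta}.
$$
Iterating, with a larger $C$, gives
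$$
\|\Pi_ig_b\|\le C^{b-a}\|g_a\|\big(e^{-pL_i(a,b)}+\|g_a\|^\delta\big).
$$
For $i=j_b$ the left side is at least $q^{-1/2}e^{-L(a,b)}\|g_a\|$. Thus, with $C_1$ independent of $K$,
$$
\min\big\{pL_{j_b}(a,b),\ \delta\log(1/\|g_a\|)\big\}\le L(a,b)+C_1(b-a). \tag{3.17}
$$

Take $K=4qC_1$. For large $n$, put $J=\log L(0,n)$ and $B=C_K\log n$. Lemma 2.1 shows that $L(0,k)\asymp\log(1/\|g_k\|)\ge c'k$ for large $k$, with $c'>0$. In particular $B=O(J)$. After increasing $k_0$, we can split $[k_0,n]$, according to the size of $L(0,k)$, into $O(J)$ intervals within each of which $L(a,b)<\frac\delta2\log(1/\|g_a\|)$.

Suppose that $a<b$ lie in one such interval and $L(a,b)\ge B$. Then (3.16) gives $C_1(b-a)\le L(a,b)/(2q)$. Since $p\ge q+1$, (3.17) yields
$$
L_{j_b}(a,b)\le\beta\,\frac{L(a,b)}q,\qquad\beta=\frac{2q+1}{2q+2}<1. \tag{3.18}
$$

We claim that a subinterval $I$ on which $j_k$ takes at most $r$ values has $O(J^r)$ elements. For $r=0$ it is empty. For $r\ge1$, let $a=\min I$. By (3.16), only $O(J)$ indices $b\in I$ have $L(a,b)<B$. Split the other indices into $O(J)$ intervals $I'$, on each of which $L(a,b)$ varies by a factor less than $1/\beta$.

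For $b'=\min I'$, some value $i$ taken on $I$ has $L_i(a,b')\ge L(a,b')/q$. Then $L_i(a,b)>\beta L(a,b)/q$ throughout $I'$, so (3.18) shows that $j_b\ne i$ there. Thus at most $r-1$ values occur on $I'$, and the claim follows by induction.

Taking $r=q$ gives $n=O(J^{q+1})$. Since $J=\log\log(1/\|g_n\|)+O(1)$, this proves (b).

**Step 6: proof of (c).** Discard the inactive eigenvalues, so that $q>p$ and all weights are positive. Define
$$
S(w)=-\sum_i\log w_i\ge0,\qquad R=\log^+\frac{\chi(w)}{\min_i|\lambda_i-\mu|}.
$$
At most one eigenvalue is close to $\mu$, so Step 1 gives
$$
\begin{aligned}
S(T_\theta w)-S(w)&=q\log\sum_iw_i(\lambda_i-\mu)^p-p\sum_i\log|\lambda_i-\mu|\\
&\le-(q-p)\log(1/\chi)+pR+C .
\end{aligned}
$$
Summing over cycles, we obtain
$$
S_n+(q-p)\sum_{k<n}\log(1/\chi_k)\le S_0+p\sum_{k<n}R_k+Cn. \tag{3.19}
$$

The density bound of Step 1 gives $\mathbb P(R_k>u\mid\text{past})\le Ce^{-u}$. Hence $\mathbb E\exp(\frac12\sum_{k<n}R_k)\le C^n$ for a larger $C$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\sum_{k<n}R_k\le C'n$ for all large $n$. Since $\|g_{k+1}\|^2/\|g_k\|^2\asymp\chi_k$, (3.19) gives the geometric lower bound. The upper bound is Lemma 2.1. There are finitely many sets of active eigenvalues, so the constants can be chosen independently of $g_0$. ∎

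Inequality (3.19) also holds without randomization. Combined with a thin-set estimate of the kind used in [7], it shows that Gu's doubly exponential rate does not persist above the threshold.

**Proposition 3.6 (Unperturbed CSD above the threshold).** *Let $f$ be a strictly convex quadratic with $q>2m$. For almost every initial point there is $C$ such that CSD satisfies $\|g_k\|\ge e^{-Ck^2}$ for all $k\ge1$.*

*Proof of Proposition 3.6.* Use the coordinates $y\in\mathbb R^{q-1}$, and define $R$ with $\theta=0$. Identity (3.14) holds with $d=q-1$, since its derivation did not use $q\le p$. It shows that almost every orbit avoids the null set where $\mu$ is an eigenvalue.

The reweighting $w_i\mapsto w_i(1+\theta\lambda_i)$ preserves Lebesgue measure. It changes $S$ and $\log\chi$ by $O(1)$, and it turns the ordinary Rayleigh quotient into the one with parameter $\theta$. Averaging over $\theta\in[0,1]$ and using the density bound of Step 1 gives
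$$
|\{S\le s,\ R>u\}|\le C(1+s)^{q-1}e^{-u}.
$$
Summing over dyadic values of $s$, the set $\{R>C_2k+q\log(2+S)\}$ has measure $O(e^{-C_2k})$. If $e^{C_2}>(q-1)/(p-1)$, then by (3.14) the preimages of these sets under $T_0^k$ have summable measures.

For almost every $y$, therefore, $R_k\le C_2k+q\log(2+S_k)$ for all large $k$. Inequality (3.19) first gives $\max_{k\le n}S_k=O(n^2)$, and then $\sum_{k<n}\log(1/\chi_k)=O(n^2)$. This is the asserted bound. Polar coordinates in each eigenspace show that null sets of $y$ correspond to null sets of initial points. ∎

## 4 Conclusions

Nonlinear terms can steer an open set of trajectories back to the balanced zigzag again and again. Excluding a null set of initial points therefore does not rescue the superlinear conjecture for CSD beyond quadratics. An arbitrarily small randomization of the line search does rescue it, for every $C^2$ objective and every initial point near a nondegenerate minimizer. For the randomized method, the exact threshold is $q\le2m$.

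The counterexample has specially chosen coefficients and requires $m\ge5$. It does not decide the cases $m=2,3,4$, or the behavior of unperturbed CSD on a generic smooth function. It also remains open whether the exponent $k^2$ in Proposition 3.6 can be replaced by $k$, as Theorem 3.5(c) suggests.

## References

1. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959), 1–16.
2. Y.-H. Dai, An overview of nonlinear optimization, *Proc. ICM 2022*, vol. 7, EMS Press, 2023, 5290–5313.
3. Y.-H. Dai and R. Fletcher, On the asymptotic behaviour of some new gradient methods, *Math. Program.* 103 (2005), 541–559.
4. Y.-H. Dai, W. W. Hager, K. Schittkowski, and H. Zhang, The cyclic Barzilai–Borwein method for unconstrained optimization, *IMA J. Numer. Anal.* 26 (2006), 604–627.
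5. Y.-H. Dai, Y. Huang, and X.-W. Liu, A family of spectral gradient methods for optimization, arXiv:1812.02974.
6. A. Friedlander, J. M. Martínez, B. Molina, and M. Raydan, Gradient method with retards and generalizations, *SIAM J. Numer. Anal.* 36 (1999), 275–289.
7. R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.
8. R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705.
9. Y. Huang, Y.-H. Dai, X.-W. Liu, and H. Zhang, On the asymptotic convergence and acceleration of gradient methods, *J. Sci. Comput.* 90 (2022).
10. D. Li, X. Jiang, and M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579.
11. Y. Li and Q. Wang, Counterexamples to $R$-superlinear convergence of cyclic steepest descent, arXiv:2610.00939.
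12. Y. Li and Q. Wang, Convergence of cyclic steepest descent for quadratics with two distinct eigenvalues, arXiv:2610.15335.
13. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, SIAM, 2000.
14. L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces, *Math. Program.* 107 (2006), 409–438.
15. M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA J. Numer. Anal.* 13 (1993), 321–326.
16. M. Raydan and B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, *Comput. Optim. Appl.* 21 (2002), 155–167.
17. Y. Shen, Q.-N. Li, and Y.-H. Dai, On the acceleration of gradient methods: the triangle steepest descent method, arXiv:2501.16731v1.
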